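\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Sp}{\mathbb S}
\newcommand{\one}{\mathbf 1}
\newcommand{\rr}{\mathbf r}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\title{On the free-energy landscape of continuous attractors\\ in dense networks of grid and place cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dense Battaglia--Treves networks use $p$-body synapses among $N$ binary neurons to store $K\propto N^{p-1}$ spatial maps, each of them a sphere of bump states. Barra, Centonze, Marra Solazzo and Tantari computed their free energy at order $N$, assuming replica symmetry. At that order all maps, and all positions on a map, look alike, so the formula cannot tell whether a bump is free to move.

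Here we remove the assumption and go to the next order. Away from phase transitions, at every temperature of the equilibrium retrieval phase, we prove that the free energy as a function of the position of the bump fluctuates on the scale $\sqrt N$, and converges to a Gaussian field on the sphere with an explicit covariance. The bump is therefore pinned at one random position for a time $e^{c\sqrt N}$. The competition among the maps adds to the total free energy a term of order $\sqrt{N\ln N}$, whose constant we determine. We also prove that the replica-symmetric formula is exact under an explicit condition, and that replica symmetry is broken inside the retrieval phase at low temperature, where our results still hold.
\end{abstract}

\section{Introduction}

In the Battaglia--Treves model \cite{BT} an environment is stored as a continuous family of bumps of activity, and the location of the bump encodes the position of the animal. With pairwise synapses the number of maps is at most proportional to the number $N$ of neurons. Barra, Centonze, Marra Solazzo and Tantari \cite{BCMT} derived a $p$-body version of the model from a two-layer network of grid and place cells. Their main theorem (Theorems 1 and 2 of \cite{BCMT}) gives its free energy per neuron with $K\propto N^{p-1}$ maps. It assumes replica symmetry, assumes that only one map is retrieved, and replaces the other maps by Gaussian noise. Those authors suggest that replica symmetry may fail at low temperature, and leave this open.

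A further question cannot be answered at order $N$. By rotation invariance, the limit free energy per neuron is the same for every position on the stored sphere. Whether the bump can slide depends on the corrections. For the pairwise model, Monasson and Rosay \cite{MR} argued by the replica method that crosstalk makes the attractors rough. Rigorously, Bovier, van Enter and Niederhauser \cite{BEN} showed that disorder selects particular points on the circle of states of a Hopfield model with two Gaussian patterns, and Bovier and Mason \cite{BM} studied the extreme free energies among Hopfield patterns. Both of these rigorous works concern vanishing load, where there is no spin-glass noise.

Much more is known about the leading order. The dense Hopfield model was studied at high temperature in \cite{BN}, and the free energy of the pairwise Hopfield model has recently been identified \cite{CCM,Hop}. H.-B. Chen and Issa \cite{CI} give a Parisi formula for Gaussian spin glasses with a general signal term. At the next order, the closest result is the central limit theorem of W.-K. Chen, Dey and Panchenko \cite{CDP} for the free energy of one even Gaussian spin glass in a field. Dey and Kang \cite{DK} extended it to ferromagnetic interactions. We know of no earlier theorem that describes the free energy along a continuous attractor at high load.

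We prove such a theorem for the dense network, with no ansatz on the order parameters. Theorem \ref{thm:first} settles the leading order and locates a retrieval region. Theorem \ref{thm:main}, the main result, gives the limit of the whole landscape and its extremes over all $K$ maps. Corollary \ref{cor:pin} gives the consequence for the dynamics.

Several ideas are borrowed. The Gaussian nature of dense Hebbian noise goes back to Gardner \cite{Gardner}, and we prove it by an interpolation in the style of \cite{CH,Zhao}. We quote the Parisi formula for Gaussian noise. Our two-replica estimate adapts the proof of disorder chaos by W.-K. Chen \cite{Chen13,Chen17}, which rests on the bounds of Guerra and Talagrand \cite{Guerra,Tal}. The passage from chaos to Gaussian limits follows \cite{CDP}, the comparison of maxima follows \cite{NPV}, and the replica-symmetric regime is handled by Lata{\l}a's argument \cite[Section 1.4]{Tal}. The additional work is to control the Hebbian noise with error $o(\sqrt N)$ while every map acts both as signal and as noise, to make the estimates uniform over maps and positions, and to compute the covariance.

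\section{The model: from definitions to the landscape of the attractors}

In Sec.~\ref{sec:lead} we define the network and give its free energy at order $N$. In Sec.~\ref{sec:land} we resolve this free energy by map and by position. The proofs are in the appendices.

\subsection{The leading order: recognition of a map}\label{sec:lead}

Fix an even $p\ge4$ and $d\ge2$, and let $\Sp$ be the unit sphere of $\mathbb R^d$. The maps $\eta^\mu=(\eta^\mu_i)_{i\le N}$, $\mu\le K$, consist of independent uniform points of $\Sp$. For $s,s'\in\{0,1\}^N$ the population vectors, the activity and the overlap are
\[
x_\mu(s)=\frac1N\sum_i\eta_i^\mu s_i,\qquad m(s)=\frac1N\sum_is_i,\qquad q(s,s')=\frac1N\sum_is_is_i'.
\]
The control parameters are the load $\alpha>0$, the inverse temperature $\beta>0$ and the inhibition $\lambda>0$.

\begin{definition}[Dense Battaglia--Treves network]
Let $Z_N=\sum_se^{-\beta H_N(s)}$, where
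\[
H_N=-\sum_{\mu=1}^KV_\mu+(\lambda-1)Nm^p,\qquad
V_\mu(s)=\frac1{N^{p-1}}\sum_{i_1,\dots,i_p\ \mathrm{distinct}}(\eta^\mu_{i_1}\cdot\eta^\mu_{i_2})\cdots(\eta^\mu_{i_{p-1}}\cdot\eta^\mu_{i_p})\,s_{i_1}\cdots s_{i_p},
\]
\[
K=\Big\lfloor\frac{2\alpha N^{p-1}}{p!\,\kappa}\Big\rfloor,\qquad \kappa=\frac{d(d+2)\cdots(d+p-2)}{(p-1)!!\,d^p}.
\]
\end{definition}

In \cite{BCMT} the sum over increasing indices and the unrestricted sum are used interchangeably. The first depends on how the neurons are labelled, and the second has mean of order $N^{p/2}\gg N$ at this load. We use the symmetrized form of the first. This is why the variance $\kappa$ of a coupling replaces their $d^{-p/2}$ in the definition of the load.

Put
\[
\xi(q)=2\alpha\beta^2q^p,\qquad \theta(q)=q\xi'(q)-\xi(q),\qquad U(m)=\tfrac12\xi(m)-\beta(\lambda-1)m^p.
\]
For a probability measure $\zeta$ on $[0,1]$ write $\zeta(q)=\zeta([0,q])$, and let $\Phi=\Phi_\zeta$ solve the Parisi equation
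\begin{equation}\label{eq:pde}
\partial_q\Phi+\frac{\xi''(q)}2\big(\Phi_{xx}+\zeta(q)\Phi_x^2\big)=0,\qquad \Phi(1,x)=\ln\big(1+e^{x-\xi'(1)/2}\big).
\end{equation}
For a bounded random variable $h$ set
\[
\mathcal P(\zeta,h)=\E\Phi_\zeta(0,h)+\frac12\int\theta\,d\zeta,\qquad \mathcal Q(h)=\min_\zeta\mathcal P(\zeta,h).
\]
Let $\omega,\omega_1,\omega_2,\dots$ be independent copies of one coordinate of a uniform point of $\Sp$. Let $\mathcal R$ be the set of sequences $1\ge r_1\ge r_2\ge\dots\ge0$ with $\sum r_j^2\le3d$, which is compact in the product topology. With $h_\rr=\beta p\sum_jr_j^{p-1}\omega_j$, define
\begin{equation}\label{eq:A}
\mathcal A(m,\rr)=\inf_{b\in\mathbb R}\{\mathcal Q(h_\rr+b)-bm\}+U(m)-(p-1)\beta\sum_jr_j^p,\qquad A=\max_{[0,1]\times\mathcal R}\mathcal A.
\end{equation}
Let $A_{\rm RS}$ be the value obtained when only Dirac masses $\zeta$ are allowed in $\mathcal Q$.

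\begin{definition}[Retrieval point]
The triple $(\alpha,\beta,\lambda)$ is a retrieval point if $\mathcal A$ has a unique maximizer, and this has the form $(m_*,(r_*,0,0,\dots))$ with $m_*,r_*\in(0,1)$. We then put $y_*=\beta pr_*^{p-1}$, and fix a minimizer $b_*$ in \eqref{eq:A} and a minimizer $\zeta_*$ of $\mathcal P(\cdot,y_*\omega+b_*)$.
\end{definition}

This condition concerns the deterministic problem \eqref{eq:A} only. Nothing is assumed about the Gibbs measure.

\begin{theorem}\label{thm:first}
\begin{enumerate}
\item[(a)] For all $(\alpha,\beta,\lambda)$ we have $N^{-1}\E\ln Z_N\to A$.
\item[(b)] There is $\eps_0=\eps_0(p,d)>0$ such that Lebesgue-almost every triple with $\alpha,\ 1/\beta,\ |\lambda-1|<\eps_0$ is a retrieval point.
\item[(c)] For each $\alpha<\eps_0$ there is $\beta_1(\alpha)$ such that, at the retrieval points of (b) with $\beta>\beta_1(\alpha)$, the measure $\zeta_*$ is not a Dirac mass and $A<A_{\rm RS}$.
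\end{enumerate}
\end{theorem}

\subsection{Extending the free energy from maps to positions}\label{sec:land}

Fix a retrieval point and write $\hat x=x/\|x\|$. The free energy of the bump at position $u\in\Sp$ on map $\mu$ is
\[
F_N(\mu,u)=\ln\sum_se^{-\beta H_N(s)}\,\one\big\{\|x_\mu(s)\|\ge r_*/2,\ \|\hat x_\mu(s)-u\|\le N^{-1/5}\big\}.
\]
Let $q_0=\min\operatorname{supp}\zeta_*$ and $f=\Phi_{\zeta_*}(q_0,\cdot)$. For a pair $(\omega^1,\omega^2)$ whose marginals have the law of $\omega$, put $h^j=y_*\omega^j+b_*$ and
\begin{equation}\label{eq:cov}
\mathcal C[\omega^1,\omega^2]=\max_{0\le\rho\le q_0}\Big\{\operatorname{Cov}\big(f(h^1+Y^1),f(h^2+Y^2)\big)-\theta(\rho)\Big\}.
\end{equation}
Here $(Y^1,Y^2)$ is a centered Gaussian vector, independent of $(\omega^1,\omega^2)$, with variances $\xi'(q_0)$ and covariance $\xi'(\rho)$. With $\eta$ uniform on $\Sp$, define
\[
\mathcal C(u,u')=\mathcal C[u\cdot\eta,u'\cdot\eta],\qquad v_1=\mathcal C(u,u),\qquad v_0=\mathcal C[\omega_1,\omega_2].
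\]
We shall see that $v_1=\operatorname{Var}f(h^1+Y^1)-\theta(q_0)$, that $v_1>v_0\ge0$, and that $\mathcal C(u,u')<v_1$ for $u\ne u'$.

\begin{theorem}\label{thm:main}
At every retrieval point there are deterministic numbers $a_N=NA+o(N)$ with the following properties.
\begin{enumerate}
\item[(a)] For each fixed $n$,
\[
\Big(\frac{F_N(\mu,u)-a_N}{\sqrt N}\Big)_{\mu\le n,\,u\in\Sp}\ \Longrightarrow\ \big(\sqrt{v_0}\,z+\mathcal Y_\mu(u)\big)_{\mu\le n,\,u\in\Sp}
\]
in the uniform norm. Here $z$ is standard Gaussian, the $\mathcal Y_\mu$ are continuous centered Gaussian fields with covariance $\mathcal C(u,u')-v_0$, and all of them are independent.
\item[(b)] Each of the three variables
\[
\ln Z_N-a_N,\qquad \sup_{\mu\le K,\,u\in\Sp}F_N(\mu,u)-a_N,\qquad a_N-\inf_{\mu\le K,\,u\in\Sp}F_N(\mu,u),
\]
divided by $\sqrt{N\ln N}$, converges in probability to $\sqrt{2(p-1)(v_1-v_0)}$. Moreover
\[
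\E\ln Z_N=a_N+(1+o(1))\sqrt{2(p-1)(v_1-v_0)\,N\ln N}.
\]
\item[(c)] If $2p(p-1)\alpha\beta^2<1$, one can take $a_N=NA$ and $\zeta_*=\delta_q$. In this case $A$ is the expression of \cite{BCMT}:
\begin{align}
A&=(1-p)\big[\beta r_*^p-\beta(\lambda-1)m_*^p+\alpha\beta^2(m_*^p-q^p)\big]+\E\ln(1+e^G),\label{eq:RS}\\
G&=\beta pr_*^{p-1}\omega-\beta p(\lambda-1)m_*^{p-1}+\alpha\beta^2p(m_*^{p-1}-q^{p-1})+\beta\sqrt{2\alpha pq^{p-1}}\,z,\nonumber
\end{align}
where $r_*=\E\,\omega\sigma(G)$, $m_*=\E\sigma(G)$, $q=\E\sigma(G)^2$ and $\sigma(x)=1/(1+e^{-x})$.
\end{enumerate}
\end{theorem}

Convergence in (a) means that the fields are uniformly within $o(1)$, in probability, of continuous fields that converge in law in $C(\Sp)^n$.

By (b), all positions on all $K$ maps have the same free energy per neuron. By (a), the attractors are nevertheless not flat. To describe the effect, consider any Markov chain that changes at most one neuron per step and preserves the Gibbs measure, such as Glauber dynamics. Start it from the Gibbs measure conditioned on $\mathcal E=\{\|x_1\|\ge r_*/2\}$.

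\begin{corollary}[Pinning]\label{cor:pin}
At every retrieval point there are positions $u_N\in\Sp$, depending only on the maps, with the following property. For each $\eps>0$ there is $c>0$ such that, for large $N$ and with probability at least $1-\eps$ over the maps:
\begin{enumerate}
\item[(i)] the chain stays in $\mathcal E$ up to time $e^{cN}$, except with probability $e^{-cN}$;
\item[(ii)] it satisfies $\|\hat x_1-u_N\|\le\eps$ from time $0$ to time $e^{c\sqrt N}$, except with probability $e^{-c\sqrt N}$.
\end{enumerate}
\end{corollary}

\section{Conclusions}

Dense networks do store order $N^{p-1}$ spheres of bumps, and the formula of \cite{BCMT} is exact at retrieval points with $2p(p-1)\alpha\beta^2<1$. At low temperature it must be replaced by \eqref{eq:A}. In both regimes each sphere carries a random potential of height $\sqrt N$, whose law is given by \eqref{eq:cov}. A bump in equilibrium on a given map sits at the optimum of this potential.

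Two limitations remain. First, we treat retrieval states that dominate the equilibrium measure, and not those that are only metastable. Second, outside the range of Theorem \ref{thm:main}(c) we identify the common centering $a_N$ only up to $o(N)$. It cancels in all differences between maps or positions. Replacing it by $NA$ would need a rate of convergence in the Parisi formula, of the kind studied for the Sherrington--Kirkpatrick model in \cite{AL}.

\appendix
\section*{Appendix Zero: Statistics of the maps and Gaussian replacement}

Throughout, $N$ is large and the constants $c,C>0$ do not depend on $N$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability smaller than any power of $1/N$. All such bounds are uniform in the maps and positions involved, so polynomially many of these events may be intersected. Put
\[
\ell=N^{-1/2}\ln N,\qquad w=N^{1-p/2}\ln^pN,\qquad W_\mu=V_\mu\one\{\|x_\mu\|\le\ell\},\qquad W=\beta\sum_\mu W_\mu.
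\]

\begin{lemma}\label{lem:maps}
\begin{enumerate}
\item[(a)] We have $|W_\mu|\le Cw$, $V_\mu\ge W_\mu$ and $\big|V_\mu-W_\mu-N\|x_\mu\|^p\big|\le C$. If $\|x_\mu\|>\ell$, then $V_\mu\le2N\|x_\mu\|^p$.
\item[(b)] For each $s$, $\E\big[e^{N\|x_\mu\|^2/4d}\,\one\{\|x_\mu\|>\ell\}\big]\le4d\,e^{-(\ln N)^2/4d}$.
\item[(c)] W.o.p., $\sum_\mu\|x_\mu(s)\|^2\one\{\|x_\mu(s)\|>\ell\}\le3d$ for all $s$.
\item[(d)] Uniformly in $s,s'$, $K|\E W_\mu(s)|\le1$ and $K\beta^2\,\E W_\mu(s)W_\mu(s')=N\xi(q(s,s'))+O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Inclusion--exclusion writes the sum over distinct indices as a combination of sums labelled by the partitions of $\{1,\dots,p\}$. Each is a contraction of the tensors $\sum_is_i(\eta_i^\mu)^{\otimes|B|}$, one for each block $B$. The partition into singletons gives $N^p\|x_\mu\|^p$. A partition with $j\le p-2$ singletons gives at most $C(N\|x_\mu\|)^jN^{(p-j)/2}$. Hence
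\[
\big|V_\mu-N\|x_\mu\|^p\big|\le C(\|x_\mu\|+N^{-1/2})^{p-2}.
\]
If $\|x_\mu\|>\ell$, the right side is at most $CN\|x_\mu\|^p/\ln^2N$. All the claims follow.

(b) Hoeffding's inequality in each coordinate gives $\mathbb P(N\|x_\mu\|^2/4d\ge t)\le2de^{-2t}$. Integrate this bound.

(c) By (b) and independence, $N/4d$ times the sum has exponential moment at most $2$. The failure probability is thus at most $2^{N+1}e^{-3N/4}$.

(d) Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^d$. By Wick's formula,
\[
V_\mu=p!N^{1-p}\sum_{|I|=p}T_I\prod_{i\in I}s_i,\qquad T_I=\frac1{(p-1)!!}\E_g\prod_{i\in I}g\cdot\eta_i^\mu.
\]
The $T_I$ are centered and orthogonal, with variance $((p-1)!!)^{-2}d^{-p}\E(g\cdot g')^p=\kappa$. So $\E V_\mu(s)V_\mu(s')=(p!)^2\kappa N^{2-2p}\binom{Nq(s,s')}p$. By (b) and $|V_\mu|\le CN$, truncation changes the first two moments by less than any power of $1/N$.
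\end{proof}

Let $X(s)=\beta\sqrt{2\alpha}\,N^{(1-p)/2}\sum g_{i_1\dots i_p}s_{i_1}\cdots s_{i_p}$, with standard Gaussian coefficients independent of each other and of the maps. Its covariance is $N\xi(q(s,s'))$. Let $\Sp_N$ be a $1/N$-net of $\Sp$ of size at most $CN^{d-1}$, and let $\mathcal I=\{1,\dots,K\}\times\Sp_N$.

\begin{definition}[Smoothed landscape]
For a function $R$ on $\{0,1\}^N$ put
\[
L^R(\mu,u)=\ln\sum_s\exp\big(R(s)-\beta(\lambda-1)Nm^p+\beta N(u\cdot x_\mu)_+^p\big),\qquad M^R_\pm=\pm\ln\sum_{a\in\mathcal I}e^{\pm L^R(a)}.
\]
The centering in Theorem \ref{thm:main} is $a_N=\E L^X(\mu,u)$, which does not depend on $(\mu,u)$.
\end{definition}

Since $L^R$ is $CN$-Lipschitz in $u$, the numbers $M^R_+$ and $M^R_-$ are within $C\ln N$ of $\sup L^R$ and $\inf L^R$.

Call a function $\mathcal G$ of $R$ \emph{tame} if, for $j=1,2,3$, the absolute values of all its partial derivatives of order $j$ have sum at most $C$. The logarithm of a sum of exponentials is tame. By the chain rule, so is a tame function of tame functions.

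\begin{lemma}\label{lem:repl}
We have $|\E\mathcal G(W)-\E\mathcal G(X)|\le C\ln^{3p}N$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\mathcal G$ is tame and depends on a fixed number of maps;
\item[(b)] $\mathcal G(R)=\phi(M^R_\pm)$, where $|\phi'|,|\phi''|,|\phi'''|\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Build $\tilde W=\beta\sum\tilde W_\mu$ from an independent copy of the maps, and put $R_\tau=\sqrt\tau\,\tilde W+\sqrt{1-\tau}\,X$. Gaussian integration by parts gives
\[
\frac d{d\tau}\E\mathcal G(R_\tau)=\frac\beta{2\sqrt\tau}\sum_{\mu,s}\E\,\partial_s\mathcal G(R_\tau)\tilde W_\mu(s)-\frac N2\sum_{s,s'}\xi(q(s,s'))\,\E\,\partial^2_{ss'}\mathcal G(R_\tau).
\]
In the $\mu$-th term, expand $\partial_s\mathcal G$ to first order around $R_\tau-\sqrt\tau\beta\tilde W_\mu$, which is independent of $\tilde W_\mu$. Take the expectation over $\tilde W_\mu$, and then move the argument of the second derivative back to $R_\tau$. By tameness each step costs $O(w^3)$. By Lemma \ref{lem:maps}(d), the derivative is $O(\tau^{-1/2}+Kw^3)$. Since $p\ge4$, we have $Kw^3\le C\ln^{3p}N$. So the claim holds with $\tilde W$ in place of $W$.

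In case (a), replace $W_\mu$ by $\tilde W_\mu$ for the maps on which $\mathcal G$ depends. This costs $O(w)$ and proves the claim.

In case (b) every map is involved, and we replace them one at a time. Put
\[
W^{(\nu)}=\beta\sum_{\mu<\nu}\tilde W_\mu+\beta\sum_{\mu\ge\nu}W_\mu.
\]
Let $\pi_\nu(R)$ be the fraction of the sum defining $M^R_\pm$ that comes from the indices $(\nu,u)$, and let $\mathcal G_\nu$ be $\mathcal G$ with these indices removed. The function $\mathcal G_\nu$ does not involve $\eta^\nu$, so $\E\mathcal G_\nu(W^{(\nu)})=\E\mathcal G_\nu(W^{(\nu+1)})$.

The removal changes $M_\pm^R$ by $|\ln(1-\pi_\nu)|$, and changes its gradient by at most $2\pi_\nu$ in $\ell^1$. As $\phi'$ is bounded and Lipschitz, $\|\nabla(\mathcal G-\mathcal G_\nu)\|_1\le C\pi_\nu$. Between $W^{(\nu)}$ and $W^{(\nu+1)}$ the weight $\pi_\nu$ changes by a factor at most $e^{Cw}$. By symmetry among the maps $\nu,\dots,K$, we have $\E\pi_\nu(W^{(\nu)})\le1/(K-\nu+1)$. Summing over $\nu$ gives $|\E\mathcal G(W)-\E\mathcal G(\tilde W)|\le Cw\ln K$.
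\end{proof}

\begin{lemma}\label{lem:refl}
If $R$ is independent of $\eta^\mu$, then for $u\neq u'$ and $t>0$,
\[
\mathbb P\big(|L^R(\mu,u)-L^R(\mu,u')|>t\sqrt N\|u-u'\|\big)\le4e^{-ct^2}.
\]
Consequently, w.o.p., $|L^W(\mu,u)-L^W(\mu,u')|\le\sqrt N\ln N\,\|u-u'\|+C$ for all $\mu,u,u'$.
\end{lemma}

\begin{proof}
Let $O$ be the reflection that exchanges $u$ and $u'$. Condition on $R$ and on the unordered pairs $\{\eta_i^\mu,O\eta_i^\mu\}$. What remains random is a vector $\epsilon$ of $N$ independent fair signs. For one and the same function $g$ we have $L^R(\mu,u)=g(\epsilon)$ and $L^R(\mu,u')=g(-\epsilon)$, so the two conditional means agree. Changing one sign changes $g$ by at most $\beta p\|u-u'\|$, and McDiarmid's inequality gives the first claim.

For the second, apply the first to $R=W-\beta W_\mu$, with $t=\ln N$ and $u,u'\in\Sp_N$. Then use $|W_\mu|\le Cw$ and the Lipschitz bound in $u$.
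\end{proof}

\section*{Appendix One: The leading order and the retrieval of a single map}

The substitution
\[
\Phi(q,x)=\tilde\Phi\Big(q,\frac x2-\frac{\xi'(1)}4+\frac14\int_q^1\xi''\zeta\Big)+\frac x2-\frac{\xi'(1)}4+\frac18\int_q^1\xi''\zeta
\]
turns \eqref{eq:pde} into the usual Parisi equation for $\tilde\Phi$, with covariance $\xi/4$ and terminal value $\ln2\cosh$. The standard regularity results \cite{AC,JT} therefore apply. The $x$-derivatives of $\Phi$ are bounded and continuous, $0<\Phi_x<1$ and $\Phi_{xx}>0$. Both $\Phi$ and these derivatives depend continuously on the function $\zeta\in L^1[0,1]$.

For fields $(h_i)$ define
\[
\Lambda^R(h)=\ln\sum_s\exp\Big(R(s)-\frac N2\xi(m)+\sum_ih_is_i\Big).
\]
We use the Parisi formula in the following form. \emph{If the $h_i$ are independent copies of a bounded variable $h$, independent of $X$, then}
\begin{equation}\label{eq:parisi}
N^{-1}\E\Lambda^X(h)\to\mathcal Q(h).
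\end{equation}
This is \cite[Proposition 2.1]{CI} for spins in $\{0,1\}$. It also follows from \cite[Theorem 1.1]{HB} by discretizing $h$ and grouping the sites with equal field into species. Those papers allow $\zeta$ any compact support in $[0,\infty)$. By \eqref{eq:var} below and $\Phi_x^2<1$, moving mass from $(1,\infty)$ to $1$ can only lower $\mathcal P$.

\begin{lemma}\label{lem:opt}
Let $\zeta$ minimize $\mathcal P(\cdot,h)$. Put $q_0=\min\operatorname{supp}\zeta$ and $f=\Phi_\zeta(q_0,\cdot)$, and let $Y\sim\mathcal N(0,\xi'(q_0))$ be independent of $h$. Then $0<q_0<1$ and
\begin{equation}\label{eq:opt}
\E f'(h+Y)^2=q_0,\qquad \xi''(q_0)\,\E f''(h+Y)^2\le1.
\end{equation}
The function $b\mapsto\mathcal Q(h+b)$ is convex and differentiable, with derivative $\E f'(h+Y)$ at $b=0$.
\end{lemma}

\begin{proof}
Let $dZ_q=\xi''\zeta\Phi_x(q,Z_q)\,dq+\sqrt{\xi''}\,dB_q$ with $Z_0=h$, and put $e(q)=\E\Phi_x(q,Z_q)^2$. It\^o's formula gives $e'(q)=\xi''(q)\E\Phi_{xx}(q,Z_q)^2$. Subtracting two copies of \eqref{eq:pde} and applying the Feynman--Kac formula, we get
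\begin{equation}\label{eq:var}
\frac d{d\tau}\Big|_{0^+}\mathcal P(\zeta+\tau(\zeta'-\zeta),h)=\frac12\int\xi''(q)\big(\zeta'(q)-\zeta(q)\big)(e(q)-q)\,dq=\frac12\int g\,d(\zeta'-\zeta),
\end{equation}
where $g(q)=\int_q^1\xi''(t)(e(t)-t)\,dt$. Hence $\zeta$ is supported on the minimizers of $g$. Since $0<e<1$, these lie in $(0,1)$. So $g'(q_0)=0$ and $g''(q_0)\ge0$. As $Z_{q_0}$ has the law of $h+Y$, this is \eqref{eq:opt}.

Convexity in $b$ follows from \eqref{eq:parisi}. The smooth function $\mathcal P(\zeta,h+b)$ lies above $\mathcal Q(h+b)$ and touches it at $b=0$, which gives the derivative. The same argument applies at every $b$.
\end{proof}

The two constant configurations give $\mathcal Q(h_\rr+b)\ge\max(0,b-\xi(1)/2)$. So the infimum in \eqref{eq:A} is finite, and it is attained when $0<m<1$. It is concave and upper semicontinuous in $m\in[0,1]$, hence continuous. It is also $1$-Lipschitz in $h_\rr$ for the supremum norm. Since $r_j^2\le3d/j$ on $\mathcal R$, it follows that $\mathcal A$ is continuous.

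For distinct maps $\mu_1,\dots,\mu_k$ and $u_1,\dots,u_k\in\Sp$, put $r_j(s)=(u_j\cdot x_{\mu_j}(s))_+$ for $j\le k$ and $r_j(s)=0$ for $j>k$. Put also
\[
\mathcal K(s)=R(s)-\beta(\lambda-1)Nm^p+\beta N\sum_jr_j(s)^p.
\]

\begin{lemma}\label{lem:ld}
Let $R=W$ or $R=X$, and fix $k\ge0$ and $\eps>0$. Each of the following holds w.o.p., simultaneously for all choices of the $\mu_j$ and $u_j$.
\begin{enumerate}
\item[(a)] For a given closed $D\subset[0,1]\times\mathcal R$, the sum of $e^{\mathcal K(s)}$ over $\{(m(s),\rr(s))\in D\}$ is at most $\exp N(\max_D\mathcal A+\eps)$. Here the $u_j$ may depend on $s$.
\item[(b)] For given $m\in(0,1)$ and $\rr\in\mathcal R$ with $r_{k+1}=0$, we have $\sum_se^{\mathcal K(s)}\ge\exp N(\mathcal A(m,\rr)-\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\rr$ and $b$, and take $h_i=b+\beta p\sum_jr_j^{p-1}u_j\cdot\eta_i^{\mu_j}$. For each $\eps'>0$, w.o.p.,
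\begin{equation}\label{eq:lin}
|\Lambda^R(h)-N\mathcal Q(h_\rr+b)|\le\eps'N.
\end{equation}
Indeed, the mean is given by \eqref{eq:parisi} and Lemma \ref{lem:repl}(a). Concentration follows from the Gaussian and McDiarmid inequalities. For $R=W$ we treat each of the other maps as one variable, so the squared differences sum to at most $C(N+Kw^2)\le CN\ln^{2p}N$. A finite net for the $u_j$ and a union bound over the $\mu_j$ make \eqref{eq:lin} simultaneous.

(a) Given $(m,\rr)\in D$ with $r_{k+1}=0$, choose $b$ within $\eps'$ of the infimum in \eqref{eq:A}. Suppose that $(m(s),\rr(s))$ is close enough to $(m,\rr)$, and replace the $u_j$ by nearby points of a fine finite net. Then $\mathcal K(s)$ exceeds the exponent in $\Lambda^R(h)$ by at most $N(U(m)-bm-(p-1)\beta\sum r_j^p+\eps')$. Conclude by \eqref{eq:lin} and a finite cover.

(b) Choose a minimizing $b$, so that $\partial_b\mathcal Q(h_\rr+b)=m$. Use \eqref{eq:lin} at $b$ and at two nearby values. Chernoff's bound then shows that w.o.p.\ the set $\{|m(s)-m|\le\eps'\}$ carries at least half of $e^{\Lambda^R(h)}$. On this set use $t_+^p\ge pr^{p-1}t-(p-1)r^p$.
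\end{proof}

Write $Z(B)=\sum_{s\in B}e^{-\beta H_N(s)}$. Let $\rr^\downarrow(s)$ list in decreasing order the norms $\|x_\mu(s)\|$ that exceed $\ell$, followed by zeros.

\begin{proof}[Proof of Theorem \ref{thm:first}]
(a) By Lemma \ref{lem:maps}, w.o.p.\ we have $\rr^\downarrow(s)\in\mathcal R$ for all $s$. For each fixed $k\ge2$, the bound $(r_j^\downarrow)^p\le(3d/j)^2$ then gives
\begin{equation}\label{eq:top}
-\beta H_N\le W-\beta(\lambda-1)Nm^p+\beta N\sum_{j\le k}(r^\downarrow_j)^p+Ck+CN/k.
\end{equation}
Apply Lemma \ref{lem:ld}(a) with $u_j=\hat x_{\mu_j}(s)$, and sum over the polynomially many lists of at most $k$ maps. Taking $k$ large gives $\ln Z_N\le N(A+\eps)$ w.o.p.

Conversely, Lemma \ref{lem:maps}(a) gives $-\beta H_N\ge\mathcal K-Ck$ with $R=W$. By Lemma \ref{lem:ld}(b) and the continuity of $\mathcal A$, we get $\ln Z_N\ge N(A-\eps)$ w.o.p. Since $|\ln Z_N|$ is bounded by a power of $N$, the expectations converge.

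(b) \emph{Step 1: the noiseless problem.} Put $S(m,h)=\inf_b\{\mathcal Q(h+b)-bm\}+\xi(m)/2$. For $0<m<1$, the proof of Lemma \ref{lem:ld} shows that $S(m,h)$ is the limit of
\[
N^{-1}\E\ln\sum_{|m(s)-m|\le\eps}e^{X(s)+\sum h_is_i}
\]
as $N\to\infty$ and then $\eps\to0$. The entropy contributes at most $\ln2$, and $\E\max|X|\le C\beta\sqrt\alpha N$. Hence, as $\alpha$, $1/\beta$ and $\lambda-1$ tend to zero, $\mathcal A/\beta$ converges uniformly to
\[
\mathcal A_0(m,\rr)=\max_{0\le\chi\le1,\ \E\chi=m}\ \sum_j\big(pr_j^{p-1}t_j-(p-1)r_j^p\big),\qquad t_j=\E\,\omega_j\chi,
\]
where $\chi$ ranges over random variables.

Let $r_0=\E\omega_+$, and let $\omega_j$ be the first coordinate of independent uniform points $\eta_j$. For a finitely supported unit vector $(c_j)$, rotation invariance gives
\[
\sum c_jt_j\le\E\Big(\sum c_j\omega_j\Big)_+=r_0\,\E\Big\|\sum c_j\eta_j\Big\|\le r_0.
\]
Thus $\sum t_j^2\le r_0^2$, and $\mathcal A_0\le\sum(t_j)_+^p\le r_0^p$. Equality holds exactly when $\rr=(r_0,0,\dots)$, $\chi=\one\{\omega_1>0\}$ and $m=1/2$. By compactness, all maximizers of $\mathcal A$ are as close to this point as we wish if $\eps_0$ is small. In particular they have $m\in[1/4,3/4]$, $r_1\in[r_0/2,1)$ and $r_2$ small.

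\emph{Step 2: there is no second map.} Fix $\zeta$ and $b$, and put $g(t)=\E\Phi_\zeta(0,\beta pr_1^{p-1}\omega_1+b+t)$. The distribution function of $\omega$ is H\"older of order $1/2$, and $\Phi_{xx}(0,\cdot)$ is positive with integral at most $1$. So $g'$ is H\"older of order $1/2$ with constant $C\beta^{-1/2}$, where $C=C(p,d)$. The variable $h'=\beta p\sum_{j\ge2}r_j^{p-1}\omega_j$ is centered, so
\[
\E g(h')-g(0)\le C\beta^{-1/2}(\E h'^2)^{3/4}\le C\beta\,r_2^{(p-3)/2}\sum_{j\ge2}r_j^p.
\]
For small $r_2>0$ this is less than the cost $(p-1)\beta\sum_{j\ge2}r_j^p$. So every maximizer has $r_2=0$.

\emph{Step 3: uniqueness.} In terms of $y=\beta pr_1^{p-1}$,
\[
A=\max_{m\in[0,1],\,y\ge0}\big\{S(m,y\omega)-\gamma m^p-\gamma'y^{p/(p-1)}\big\},
\]
where $\gamma=\beta(\lambda-1)$ and $\gamma'=(p-1)p^{-p/(p-1)}\beta^{-1/(p-1)}$. Values $r_1>1$ are never optimal, because the last term has slope $r_1$ in $y$ while $S$ is $1$-Lipschitz. The function $S$ depends on the parameters only through $\alpha\beta^2$. With this product fixed, the maximum is convex in $(\gamma,\gamma')$, hence differentiable almost everywhere. Where it is differentiable, all maximizers have the same $m$ and $y$. Conclude by Fubini's theorem, since $(\alpha,\beta,\lambda)\mapsto(\alpha\beta^2,\gamma,\gamma')$ is a diffeomorphism.

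(c) Suppose that $\zeta_*=\delta_q$. Then $f(x)=\ln(1+e^{x-\xi'(q)/2})$. Put $G=y_*\omega+b'+\sqrt{\xi'(q)}\,z$, where $b'=b_*-\xi'(q)/2$. Lemma \ref{lem:opt} gives $\E\sigma(G)=m_*\in[1/4,3/4]$ and $q=\E\sigma(G)^2\ge1/16$. The first relation forces $|b'|\le C\beta$. So $G$ has density at least $c(\alpha)/\beta$ on $[-1,1]$, and
\[
\xi''(q)\,\E\sigma'(G)^2\ge c(\alpha)\beta.
\]
For large $\beta$ this contradicts \eqref{eq:opt}. The argument applies to any minimizing pair $(b_*,\zeta_*)$. At $(m_*,r_*)$ the infimum over $b$ and Dirac masses is attained, so it is strictly larger than the unrestricted one. Hence $A_{\rm RS}>A$.
\end{proof}

From now on we work at a retrieval point. Lemma \ref{lem:ld} with $k=1$ shows that, for $R=W,X$ and each $\delta>0$, w.o.p.\ and for all $(\mu,u)$,
\begin{equation}\label{eq:loc}
\begin{gathered}
|L^R(\mu,u)-NA|\le\delta N,\text{ and the terms with }|m-m_*|+|u\cdot x_\mu-r_*|\ge\delta\\
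\text{carry a fraction at most $e^{-c(\delta)N}$ of }e^{L^R(\mu,u)}.
\end{gathered}
\end{equation}
In particular $a_N=NA+o(N)$.

\begin{proposition}\label{prop:red}
W.o.p., $\sup_{\mu,u}|F_N(\mu,u)-L^W(\mu,u)|\le N^{1/3}$ and $|\ln Z_N-M_+^W|\le C\ln N$.
\end{proposition}

\begin{proof}
Fix $\delta\in(0,r_*/4)$ with $2\beta\delta^{p-2}\le1/(4d)$, and let
\[
\mathcal B=\{|r_1^\downarrow-r_*|\ge\delta\}\cup\{r_2^\downarrow\ge\delta\}.
\]
The maximizer of $\mathcal A$ is unique. So \eqref{eq:top} and Lemma \ref{lem:ld}(a) give $Z(\mathcal B)\le e^{N(A-c)}$ w.o.p.

For $(\mu,u)\in\mathcal I$ let $B=B(\mu,u)=\{\|x_\mu\|\ge r_*/2,\ \|\hat x_\mu-u\|\le1/N\}$. Suppose that $B$ is not empty. For $\nu\ne\mu$, let $\langle\cdot\rangle'$ be the Gibbs average on $B$ with $V_\nu$ deleted. It is independent of $\eta^\nu$. By Lemma \ref{lem:maps}(a),
\[
\frac{Z(B\cap\{\ell<\|x_\nu\|\le\delta\})}{Z(B)}\le C\Big\langle e^{N\|x_\nu\|^2/4d}\,\one\{\|x_\nu\|>\ell\}\Big\rangle'.
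\]
By Lemma \ref{lem:maps}(b) and Markov's inequality, w.o.p.\ these ratios have sum at most $1/2$, for every $B$. Any remaining configuration of $B\setminus\mathcal B$ has $\|x_\nu\|\le\ell$ for all $\nu\ne\mu$. For such a configuration, $-\beta H_N$ is within $C$ of the exponent in $L^W(\mu,u)$. Using \eqref{eq:loc} to absorb $Z(\mathcal B)$, we obtain w.o.p.
\begin{equation}\label{eq:cap}
Z(B(\mu,u))\le Ce^{L^W(\mu,u)}\qquad\text{for all }(\mu,u)\in\mathcal I.
\end{equation}
These sets and $\mathcal B$ cover $\{0,1\}^N$, so $\ln Z_N\le M^W_++C$. By Lemma \ref{lem:refl}, \eqref{eq:cap} also gives $F_N(\mu,u)\le L^W(\mu,u)+CN^{3/10}\ln N$ for all $u\in\Sp$.

Conversely, by Lemma \ref{lem:maps}(a), the term of $e^{L^W(\mu,u)}$ indexed by $s$ is at most
\[
C\exp\big(-\beta H_N(s)-\beta N[\|x_\mu\|^p-(u\cdot x_\mu)_+^p]\big).
\]
This gives $\ln Z_N\ge\sup L^W-C$. The terms with $\|x_\mu\|<r_*/2$ are negligible by \eqref{eq:loc}. By \eqref{eq:cap}, those with $\|x_\mu\|\ge r_*/2$ and $\|\hat x_\mu-u\|>N^{-1/5}$ have sum at most $Ce^{-cN^{3/5}}\sum_{u'\in\Sp_N}e^{L^W(\mu,u')}$. They are negligible by Lemma \ref{lem:refl}. Hence
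\begin{equation}\label{eq:low}
F_N(\mu,u)\ge L^W(\mu,u)-C,
\end{equation}
which completes the proof.
\end{proof}

\section*{Appendix Two: Two-replica interpolation and the limit landscape}

There is a $C^1$ map $\Pi:\mathbb R^{d-1}\to\Sp$ with bounded derivative that sends the standard Gaussian law to the uniform law. Indeed, the spherical angles are independent, and each is uniform or has density proportional to $\sin^j$. Write each as an increasing function of a Gaussian variable. In the tails, the derivative of this function is comparable to the Gaussian density divided by the power $j/(j+1)$ of the Gaussian tail, so it is bounded.

We may thus take $\eta_i^\mu=\Pi(g_i^\mu)$. Then each $L^X(a)$ is a $C\sqrt N$-Lipschitz function of one standard Gaussian vector $\mathbf g$. Let $\mathbf g'$ be an independent copy, and put $\mathbf g^t=t\mathbf g+\sqrt{1-t^2}\,\mathbf g'$.

Fix $t\in(0,1)$, $a=(\mu,u)$ and $a'=(\nu,u')$. Build $X^1$ from $\mathbf g$ and $X^2$ from $\mathbf g^t$, and put
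\[
h_i^1=y_*u\cdot\Pi(g_i^\mu)+b_*,\qquad h_i^2=y_*u'\cdot\Pi(g_i^{\nu,t})+b_*,\qquad
\psi_i=\one_{\mu=\nu}\,\nabla(u\cdot\Pi)(g_i^\mu)\cdot\nabla(u'\cdot\Pi)(g_i^{\mu,t}).
\]
These triples are independent copies of a bounded triple $(h^1,h^2,\psi)$. For $0\le\rho\le q_0$, let $(Y^1,Y^2)$ be an independent centered Gaussian vector with variances $\xi'(q_0)$ and covariance $t\xi'(\rho)$. Set
\[
\varphi_t(\rho)=\E f'(h^1+Y^1)f'(h^2+Y^2),\qquad \chi_t(\rho)=\E\,\psi f'(h^1+Y^1)f'(h^2+Y^2).
\]
By \eqref{eq:opt} and Cauchy--Schwarz,
\begin{equation}\label{eq:contr}
0\le\varphi_t\le q_0,\qquad 0\le\varphi_t'(\rho)=t\xi''(\rho)\,\E f''(h^1+Y^1)f''(h^2+Y^2)\le t.
\end{equation}
So $\varphi_t$ has a unique fixed point $\rho_t$. In the same way, $|\chi_t'|\le C$.

Write $\zeta=\zeta_*$, $\Phi=\Phi_{\zeta_*}$, $\mathcal Q_*=\mathcal Q(y_*\omega+b_*)$ and $\mathcal H^j(s)=X^j(s)-\frac N2\xi(m(s))+\sum_ih_i^js_i$. For $\rho\in\{0,1/N,\dots,1\}$ and real $k,k'$ define
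\[
P(\rho,k,k')=\frac1N\E\ln\sum_{q(s^1,s^2)=\rho}\exp\Big(\mathcal H^1(s^1)+\mathcal H^2(s^2)+\sum_i(k+k'\psi_i)s_i^1s_i^2\Big).
\]

\begin{lemma}\label{lem:GT}
Uniformly in $N,a,a'$, with $\bar\rho=\min(\rho,q_0)$,
\begin{equation}\label{eq:GT1}
P(\rho,k,k')\le2\mathcal Q_*+k\varphi_t(\bar\rho)+k'\chi_t(\bar\rho)+C\big(k^2+k'^2+(\rho-\bar\rho)^2\big).
\end{equation}
For each $\delta>0$ there is $c=c(\delta,t)>0$ such that $P(\rho,0,0)\le2\mathcal Q_*-c$ whenever $\rho\ge q_0+\delta$.
\end{lemma}

\begin{proof}
\emph{Step 1: interpolation.} Let $\bar\rho\in[0,1]$ be arbitrary for the moment. Put $t_q=t\one\{q<\bar\rho\}$ and $\hat\zeta(q)=\zeta(q)/(1+t_q)$, which is nondecreasing. Let $T_q$ be the $2\times2$ matrix with diagonal entries $1$ and off-diagonal entries $t_q$. Let $\Psi(q,x;k)$, $x\in\mathbb R^2$, solve
\[
\partial_q\Psi+\frac{\xi''}2\big(\operatorname{tr}(T_q\nabla^2\Psi)+\hat\zeta\,\nabla\Psi\cdot T_q\nabla\Psi\big)=0,\qquad
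\Psi(1,x;k)=\ln\sum_{s\in\{0,1\}^2}e^{\sum_j(x_j-\xi'(1)/2)s_j+ks_1s_2}.
\]
Put $\Delta(q',q)=\xi(q')-q'\xi'(q)+\theta(q)$. For $q,q'\in[0,1]$ it lies between $0$ and $\xi''(1)(q'-q)^2/2$. We claim that
\begin{equation}\label{eq:GT}
P(\rho,k,k')\le\E\Psi(0,h^1,h^2;k+k'\psi)+\int\theta\,d\zeta+t\Delta(\rho,\bar\rho).
\end{equation}

By approximation, take $\hat\zeta$ to be a step function with values in $(0,1)$ on $[0,1)$, with a jump at $\bar\rho$ if $0<\bar\rho<1$. Let $(w_\gamma)$ be the associated Ruelle cascade \cite[Chapter 2]{Pan}, in which each leaf has overlap $1$ with itself. Take centered Gaussian fields $(z_i^1,z_i^2)$, $i\le N$, and $y$, independent of one another. At two leaves of overlap $q$, let
\[
\E z_i^jz_i^j=\xi'(q),\qquad \E z_i^1z_i^2=t\xi'(q\wedge\bar\rho),\qquad \E yy=2\theta(q)+2t\theta(q\wedge\bar\rho).
\]
In the definition of $P$, sum also over $\gamma$ with weights $w_\gamma$, and replace $\sum_j[X^j(s^j)-\frac N2\xi(m(s^j))]$ by
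\begin{multline*}
\sqrt\tau\Big(\sum_jX^j(s^j)+\sqrt Ny(\gamma)\Big)+\sqrt{1-\tau}\sum_{i,j}z_i^j(\gamma)s_i^j\\
-\frac N2\sum_j\big[\tau\xi(m(s^j))+\tau\theta(1)+(1-\tau)\xi'(1)m(s^j)\big].
\end{multline*}
Differentiate in $\tau$ and integrate by parts. The terms with two replicas are nonpositive multiples of values of $\Delta$. The terms with one replica are $\frac12\sum_j\Delta(m(s^j),1)+t\Delta(\rho,\bar\rho)$, and the first part cancels against the derivative of the second line. So the derivative is at most $t\Delta(\rho,\bar\rho)$.

By the recursion for cascades, the value at $\tau=1$ is
\[
P+\int_0^1(1+t_q)\hat\zeta\theta'\,dq-\theta(1)=P-\int\theta\,d\zeta.
\]
At $\tau=0$, dropping the constraint bounds the value by $\E\Psi(0,h^1,h^2;k+k'\psi)$. This proves \eqref{eq:GT}. The cascade representation also shows that $\nabla\Psi\in[0,1]^2$ and $0\le\partial_k^2\Psi\le1/4$.

\emph{Step 2: the choice $\bar\rho=\min(\rho,q_0)$.} On $[q_0,1]$ the matrix $T_q$ is the identity. The equation and its linearization in $k$ give
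\[
\Psi(q,x;0)=\Phi(q,x_1)+\Phi(q,x_2),\qquad \partial_k\Psi(q,x;0)=\Phi_x(q,x_1)\Phi_x(q,x_2)
\]
on that interval. On $[0,q_0)$ the equation is linear, so $\Psi(0,x;k)=\E\Psi(q_0,x+(Y^1,Y^2);k)$, where $Y^1,Y^2$ have covariance $t\xi'(\bar\rho)$. Taylor's formula in $k$ now gives \eqref{eq:GT1}.

\emph{Step 3: the choice $\bar\rho=\rho\ge q_0+\delta$.} The function $D=\Phi(q,x_1)+\Phi(q,x_2)-\Psi(q,x;0)$ vanishes at $q=\rho$. Subtract the equations on $[0,\rho)$, using
\[
e_1^2+e_2^2-\frac{e_1^2+e_2^2+2te_1e_2}{1+t}=\frac t{1+t}(e_1-e_2)^2.
\]
The Feynman--Kac formula gives
\[
D(0,x)=\frac t{2(1+t)}\int_0^\rho\xi''(q)\zeta(q)\,\E\big(\Phi_x(q,Z^1_q)-\Phi_x(q,Z^2_q)\big)^2dq.
\]
Here $Z_q$ is the sum of $x$, a uniformly bounded drift term, and a Gaussian vector of covariance $\xi'(q)T_q$.

On $(q_0+\delta/2,q_0+\delta)$ this covariance is uniformly nondegenerate, and $\xi''\zeta\ge c$. For bounded $x$, with probability at least $c$ we therefore have $\|Z_q\|\le C$ and $Z_q^1-Z_q^2\ge1$. As $\Phi_{xx}$ is bounded below on compact sets, $D(0,x)\ge c$. Insert this in \eqref{eq:GT}.
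\end{proof}

Put $\mathcal C_{aa'}=\mathcal C(u,u')$ if $\mu=\nu$, and $\mathcal C_{aa'}=v_0$ otherwise. Put also
\[
\hat L_a=\frac{L^X(a)-a_N}{\sqrt N},\qquad \Gamma_{aa'}=\int_0^1\E_{\mathbf g'}\big[\nabla\hat L_a(\mathbf g)\cdot\nabla\hat L_{a'}(\mathbf g^t)\big]dt.
\]

\begin{proposition}\label{prop:stein}
For any deterministic family of polynomially many indices,
\[
\eps_N:=\E\max_{a,a'}|\Gamma_{aa'}-\mathcal C_{aa'}|\to0.
\]
Moreover $v_1=\operatorname{Var}f(h^1+Y^1)-\theta(q_0)$, $v_1>v_0\ge0$, and $v_1>\mathcal C(u,u')$ for $u\ne u'$.
\end{proposition}

\begin{proof}
\emph{Step 1: the integrand.} Fix $t\in(0,1)$. Let $\langle\cdot\rangle$ be the product of the Gibbs measures of $L^X(a)$ at $\mathbf g$ and of $L^X(a')$ at $\mathbf g^t$. Let $r^1=(u\cdot x_\mu(s^1))_+$ and $r^2=(u'\cdot x_\nu(s^2))_+$, each computed in its own system. With $\rho=q(s^1,s^2)$ and $\rho^\psi=N^{-1}\sum\psi_is_i^1s_i^2$, direct differentiation gives
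\begin{equation}\label{eq:grad}
\nabla\hat L_a(\mathbf g)\cdot\nabla\hat L_{a'}(\mathbf g^t)=\big\langle\xi(\rho)+\beta^2p^2(r^1r^2)^{p-1}\rho^\psi\big\rangle.
\end{equation}

Fix $\eps>0$, and let $\delta$ be a small multiple of $\eps$. With $\bar\rho=\min(\rho,q_0)$, call a pair $(s^1,s^2)$ \emph{bad} if
\[
\rho\ge q_0+\delta,\qquad\text{or}\quad|\rho-\varphi_t(\bar\rho)|\ge\eps,\qquad\text{or}\quad|\rho^\psi-\chi_t(\bar\rho)|\ge\eps.
\]
Each logarithm in the definition of $P$ concentrates, by the Gaussian and McDiarmid inequalities. For the first case use the last claim of Lemma \ref{lem:GT}. For the other two use Chernoff's bound and \eqref{eq:GT1}, with $k$ or $k'$ equal to $\pm\eps/(2C)$. We find that w.o.p.
\[
\sum_{\rm bad}e^{\mathcal H^1(s^1)+\mathcal H^2(s^2)}\le e^{N(2\mathcal Q_*-c)}.
\]
When $(m(s^j),r^j)$ is within $\delta'$ of $(m_*,r_*)$, the exponent in $L^X$ equals $\mathcal H^j+N(A-\mathcal Q_*)+O(N\delta')$. Taking $\delta'$ small and using \eqref{eq:loc}, we see that w.o.p.\ the bad pairs have exponentially small weight under $\langle\cdot\rangle$.

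By \eqref{eq:contr}, the other pairs satisfy $|\rho-\rho_t|+|\rho^\psi-\chi_t(\rho_t)|\le C\eps/(1-t)$. So the difference between \eqref{eq:grad} and $\xi(\rho_t)+y_*^2\chi_t(\rho_t)$ tends to zero in probability, uniformly over the family. Both are bounded, so we may integrate in $t$ and take expectations.

\emph{Step 2: the integral.} Put
\[
J(t,\rho)=\operatorname{Cov}\big(f(h^1+Y^1),f(h^2+Y^2)\big)-t\theta(\rho).
\]
Then $J(0,\cdot)=0$ and $\max_\rho J(1,\rho)=\mathcal C_{aa'}$. Gaussian integration by parts gives
\[
\partial_\rho J=t\xi''(\rho)(\varphi_t(\rho)-\rho),\qquad \partial_tJ=\xi'(\rho)\varphi_t(\rho)+y_*^2\chi_t(\rho)-\theta(\rho).
\]
For $0<t<1$ the unique maximizer of $J(t,\cdot)$ is thus $\rho_t$. By the envelope theorem, the Lipschitz function $t\mapsto\max_\rho J(t,\rho)$ has derivative $\partial_tJ(t,\rho_t)=\xi(\rho_t)+y_*^2\chi_t(\rho_t)$. This derivative therefore has integral $\mathcal C_{aa'}$, and $\eps_N\to0$.

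\emph{Step 3: nondegeneracy.} Take $t=1$. If $a=a'$, then $\varphi_1(q_0)=q_0$ and $\varphi_1'\le1$. So the maximum is attained at $q_0$, which gives the formula for $v_1$. Taking $\rho=0$ gives $v_0\ge0$.

For a general pair put $g(y)=f(h^1+y)-f(h^2+y)$. At each $\rho$, the value of $J(1,\rho)$ for equal fields exceeds its value for $(h^1,h^2)$ by $\frac12\E g(Y^1)g(Y^2)$. The variables $Y^1,Y^2$ are conditionally i.i.d.\ given a common Gaussian part. By Jensen's inequality the excess is at least $\frac12\E(\bar f(h^1)-\bar f(h^2))^2$, where $\bar f=\E f(\cdot+Y^1)$ is strictly increasing. This bound does not depend on $\rho$, and it is positive unless $h^1=h^2$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a) and (b)]
For Lipschitz $F,F'$ one has the Gaussian covariance identity $\operatorname{Cov}(F,F')=\int_0^1\E\nabla F(\mathbf g)\cdot\nabla F'(\mathbf g^t)\,dt$. It gives
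\begin{equation}\label{eq:ibp}
\E\hat L_{a'}\phi(\hat L)=\sum_a\E\,\Gamma_{aa'}\partial_a\phi(\hat L).
\end{equation}
In particular $\E\hat L_a\hat L_{a'}\to\mathcal C_{aa'}$, so $(\mathcal C_{aa'})$ is the covariance of a centered Gaussian field $\mathcal Y$. By Lemma \ref{lem:refl}, its increments on one map have variance at most $C\|u-u'\|^2$, so it has a continuous version. The field $\mathcal Y(1,\cdot)-\mathcal Y(2,\cdot)$ has covariance $2(\mathcal C(u,u')-v_0)$. Hence $\mathcal Y$ can be represented as in (a).

Differentiate $\E\phi(\sqrt\tau\hat L+\sqrt{1-\tau}\,\mathcal Y)$ in $\tau$, with $\mathcal Y$ independent of $\hat L$, and use \eqref{eq:ibp}. This gives
\begin{equation}\label{eq:comp}
|\E\phi(\hat L)-\E\phi(\mathcal Y)|\le\frac{\eps_N}2\sup\sum_{a,a'}|\partial^2_{aa'}\phi|.
\end{equation}
So the finite-dimensional laws of $\hat L$ converge to those of $\mathcal Y$.

For a smooth compactly supported $\phi$ of finitely many variables, the function $R\mapsto\sqrt N\phi((L^R-a_N)/\sqrt N)$ is tame. By Lemma \ref{lem:repl}(a), the same convergence holds for $(L^W-a_N)/\sqrt N$. Lemma \ref{lem:refl} with $R=W-\beta W_\mu$ and Kolmogorov's criterion give tightness, up to a uniform error $O(w)$. Proposition \ref{prop:red} completes (a).

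For (b), apply \eqref{eq:comp} to $\phi(x)=\gamma^{-1}\ln\sum_{a\in\mathcal I}e^{\gamma x_a}$. Optimizing over $\gamma>0$ gives
\[
\big|\E\max_{\mathcal I}\hat L-\E\max_{\mathcal I}\mathcal Y\big|\le C\sqrt{\eps_N\ln N}.
\]
Next, $\E\max_{\mathcal I}\mathcal Y=(1+o(1))\sqrt{2(v_1-v_0)\ln K}$. The lower bound follows by keeping one point on each map. The upper bound follows from Gaussian concentration of $\sup_u\mathcal Y_\mu(u)$, with variance parameter $v_1-v_0$. Also $\max_{\mathcal I}\hat L$ is $C$-Lipschitz in $\mathbf g$, so it has bounded variance. The same facts hold for $-\hat L$.

Since $\ln K\sim(p-1)\ln N$, the numbers $m_\pm=a_N\pm\sqrt{2(p-1)(v_1-v_0)N\ln N}$ satisfy
\[
\E|M^X_\pm-m_\pm|=o(\sqrt{N\ln N}).
\]
Lemma \ref{lem:repl}(b) with $\phi(x)=\sqrt{1+(x-m_\pm)^2}$ gives the same bound for $M^W_\pm$. Now (b) follows from Proposition \ref{prop:red}. For the expectation, recall that $|\ln Z_N|$ and $|M_+^W|$ are bounded by a power of $N$.
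\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
The hypothesis says that $\xi''(1)<1$. Fix $u$, and let $\Lambda(b,y)=\Lambda^X(h)$ with $h_i=yu\cdot\eta_i^1+b$. Put
\[
G=y\omega+b+\sqrt{\xi'(q)}\,z-\xi'(q)/2.
\]
The map $q\mapsto\E\sigma(G)^2$ has derivative $\xi''(q)\E[\sigma^2(1-\sigma)(1-3\sigma)](G)$, of modulus less than $1/2$. Let $q=q(b,y)\in(0,1)$ be its unique fixed point, which is real-analytic by the implicit function theorem. Put $\bar m=\E\sigma(G)$ and $\bar r=\E\,\omega\sigma(G)$.

\emph{Step 1: concentration.} Let $\nu_\tau$ be the averaged Gibbs expectation, over independent replicas $s^1,s^2,\dots$, for the exponent
\[
\sqrt\tau X(s)-\frac{\tau N}2\xi(m)+\sum_i\Big(h_i+\sqrt{(1-\tau)\xi'(q)}\,z_i-\frac{1-\tau}2\xi'(q)\Big)s_i,
\]
where the $z_i$ are independent standard Gaussians. Write $\Delta_{jk}=\Delta(q(s^j,s^k),q)$. For a function $F$ of $s^1,s^2$ and $\eta^1$, integration by parts gives
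\[
\frac d{d\tau}\nu_\tau(F)=N\nu_\tau\big(F(\Delta_{12}-2\Delta_{13}-2\Delta_{23}+3\Delta_{34})\big).
\]
Put
\[
T_{12}=(q(s^1,s^2)-q)^2+\eps(m(s^1)-\bar m)^2+\eps(u\cdot x_1(s^1)-\bar r)^2.
\]
Then $0\le\Delta_{12}\le\xi''(1)T_{12}/2$. By H\"older's inequality applied to each term of the exponential series, $\nu_\tau(T_{34}e^{\gamma NT_{12}})\le\nu_\tau(T_{12}e^{\gamma NT_{12}})$ for $\gamma\ge0$. Fix $\gamma\in(2\xi''(1),2)$. It follows that
\[
\tau\mapsto\nu_\tau\big(e^{(\gamma-2\xi''(1)\tau)NT_{12}}\big)
\]
is nonincreasing.

At $\tau=0$ the three differences in $T_{12}$ are averages of bounded centered i.i.d.\ variables. The summands of the first have range $1$. For small $\eps$, Hoeffding's and H\"older's inequalities bound the initial value by $C$. Hence
\begin{equation}\label{eq:lat}
\nu_\tau(e^{cNT_{12}})\le C\qquad\text{for all }\tau,b,y.
\end{equation}
The expected interpolating free energy has derivative $\frac N2(\theta(q)-\nu_\tau(\Delta_{12}))$. Therefore
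\[
\E\Lambda(b,y)=N\mathcal P(\delta_q,y\omega+b)+O(1),\qquad \mathcal P(\delta_q,y\omega+b)=\E\ln(1+e^G)+\theta(q)/2.
\]
By \eqref{eq:parisi}, $\delta_q$ is a minimizer.

\emph{Step 2: the self-consistency equations.} The function $\mathcal Q(y\omega+b)$ is analytic. In $b$ it is convex and not affine, hence strictly convex. So the minimizer $b(m,r)$ in \eqref{eq:A}, for $\rr=(r,0,\dots)$, is unique and continuous near $(m_*,r_*)$, and $\mathcal A$ is differentiable there in $(m,r)$. Stationarity gives $\bar m=m_*$, $\bar r=r_*$ and $b_*=U'(m_*)$. Substituting these values gives \eqref{eq:RS}.

\emph{Step 3: the centering.} By convexity of $t_+^p$ and Jensen's inequality,
\[
a_N\ge\E\Lambda(b_*,y_*)+N\nu_1\big(U(m)-b_*m\big)-(p-1)\beta Nr_*^p\ge NA-C.
\]
The last step uses $b_*=U'(m_*)$ and \eqref{eq:lat}.

For the upper bound put $\hat\Lambda=\Lambda-\E\Lambda$. The gradient of $\Lambda$ in $(b,y)$ is $N$ times the Gibbs average of $(m,u\cdot x_1)$. So \eqref{eq:lat} gives $\E\|\nabla\hat\Lambda\|^4\le CN^2$. By Morrey's inequality, on the disc $D_\delta$ of radius $\delta$ around $(b_*,y_*)$,
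\[
\E\sup_{D_\delta}\hat\Lambda\le C\delta\sqrt N.
\]
By \eqref{eq:loc}, w.o.p.\ half of $e^{L^X(1,u)}$ comes from a neighbourhood of $(m_*,r_*)$ on which $(b(m,r),\beta pr^{p-1})\in D_\delta$. Cut this neighbourhood into $O(N^2)$ squares of side $1/N$. The square at $(m,r)$ contributes at most
\[
\exp\big(\hat\Lambda(b(m,r),\beta pr^{p-1})+N\mathcal A(m,(r,0,\dots))+C\big).
\]
The exceptional event is negligible in expectation, because all second moments are polynomially bounded. Thus $a_N\le NA+C\delta\sqrt N+O(\ln N)$ for every $\delta>0$. So $a_N=NA+o(\sqrt N)$, and $NA$ may replace $a_N$ in (a) and (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pin}]
A continuous Gaussian field on a compact metric space has almost surely a unique maximizer if its increments between distinct points have positive variance \cite[Lemma 2.6]{KP}. By Proposition \ref{prop:stein}, this applies to $\mathcal Y_1$.

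The functions $g\in C(\Sp)$ for which $\{g\ge\max g-3c\}$ has diameter less than $\eps/2$ form an open set. As $c\downarrow0$, these sets increase to cover every function with a unique maximizer. Let $u_N$ be a maximizer of $L^W(1,\cdot)$. By the convergence proved above, for small $c$ and large $N$, with probability at least $1-\eps/2$,
\[
L^W(1,u)\le L^W(1,u_N)-3c\sqrt N\qquad\text{whenever }\|u-u_N\|\ge\eps/2.
\]

Let $\pi$ be the initial law of the chain. By \eqref{eq:cap} and \eqref{eq:low},
\[
\pi(\|\hat x_1-u_N\|>\eps)\le CN^{d-1}e^{-3c\sqrt N}.
\]
The shell $\{r_*/2\le\|x_1\|\le3r_*/4\}$ lies in the set $\mathcal B$ of Proposition \ref{prop:red}. So w.o.p.\ it has $\pi$-measure at most $e^{-c'N}$. One step moves $x_1$ by at most $1/N$, so the chain must visit this shell before it leaves $\mathcal E$.

Finally, $\pi$ is bounded by the Gibbs measure divided by the Gibbs mass of $\mathcal E$, and this bound is preserved by the chain. At any given time the chain is therefore in a set $B\subset\mathcal E$ with probability at most $\pi(B)$. A union bound over time proves (i) and (ii), after decreasing $c$ if necessary.
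\end{proof}

\end{document}
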